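\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\mathbf{sat}}

\title{Almost Global Stability and Critical Bandwidth of a Position-Aided Inertial Navigation Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The navigation observer of Berkane and Tayebi estimates position, velocity, attitude and gyro bias without auxiliary states. Its known guarantee is semi-global, with gains chosen according to the initial error. We determine what the gains have to depend on. The original assumptions are that acceleration, jerk, angular velocity and bias are bounded and that the apparent acceleration is uniformly non-collinear with the magnetic field. Under these assumptions, one fixed choice of high gains yields almost global exponential stability, and the exceptional set has the least dimension possible on this state space. For an isotropic position loop with damping ratio at least $1/2$, we then find the least natural frequency for which the other gains can be tuned to achieve such stability. It equals the largest admissible turn rate of the apparent acceleration about the magnetic field. This holds exactly without gyro bias, and asymptotically for large jerk bounds with it. Below that rate there is an admissible trajectory on which almost no solution converges to the true state, whatever the attitude gains.
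\end{abstract}

\section{Introduction}
An inertial measurement unit, a magnetometer and a position sensor together determine the position, velocity and attitude of a vehicle, as well as the bias of its gyros. Many nonlinear observers for this task couple the complementary filter on $\SO$ \cite{Mahony} with a linear translational observer, which supplies the unknown inertial direction of the apparent acceleration. The coupling is dominated by high gain, and the resulting guarantees are semi-global; see \cite{Hua,Roberts,BT17} for velocity measurements and \cite{Grip13,BTM} for position measurements. Larger domains of convergence have been obtained by changing the observer. Global exponential stability is reached in \cite{Grip15} by letting the attitude estimate leave $\SO$, and in \cite{BT17} by resetting it. Van Goor, Hamel and Mahony \cite{vanGoor} obtain almost global stability without high gain, using six auxiliary states and unbiased gyros; see also the tutorial \cite{Tutorial}. The observer of Berkane and Tayebi \cite{BT21} is distinguished by storing only the twelve estimated quantities. Its gains, however, are chosen after the initial error, and the required values grow without bound as the attitude error approaches $180^\circ$. It is tested in \cite{BT21} on a circle travelled at ever-increasing speed, a motion that its theory does not cover.

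In this work we ask how high the gains of that observer really have to be. We first show that the initial error plays no role. Under the assumptions of \cite{BT21}, fixed gains give exponential convergence outside a set of codimension one, and no continuous observer on the same state space has an exceptional set of lower dimension. To our knowledge, this is the first almost global guarantee for the problem with gyro bias and no auxiliary state. The turn rate, on the other hand, does play a role. For an isotropic position loop with damping ratio at least $1/2$, we show that the critical natural frequency is the largest admissible turn rate of the apparent acceleration. The value is exact for unbiased gyros and asymptotically exact, as the jerk bound grows, for biased ones. On a faster circular motion, and for suitable gains, almost every solution settles on a wrong heading, which we compute. Section~\ref{sec:back} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} gives the stability results. Section~\ref{sec:circ} treats circular trajectories and the critical bandwidth, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

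\section{Background}\label{sec:back}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb{B}_c$ for the closed ball of radius $c$ in $\R^3$, and $[x]_\times y=x\times y$. A unit quaternion $q=(\eta,\varepsilon)\in\mathbb{S}^3$ represents the rotation $y\mapsto q\circ y\circ\bar q$, where $\circ$ is the quaternion product and vectors are identified with pure quaternions. The saturation is $\sat_c(x)=\min(1,c/\|x\|)x$. For $c,\epsilon>0$, the parameter projection is $\mathbf{P}_c^\epsilon(\hat b,u)=u-\nu$, where
\[
\nu=\min\Big(1,\frac{\|\hat b\|-c}{\epsilon}\Big)\frac{\hat b^\top u}{\|\hat b\|^2}\,\hat b
\]
if $\|\hat b\|\ge c$ and $\hat b^\top u>0$, and $\nu=0$ otherwise. The projection is locally Lipschitz, and $\mathbb{B}_{c+\epsilon}$ is forward invariant for $\dot{\hat b}=\mathbf{P}_c^\epsilon(\hat b,u)$. Moreover,
\begin{equation}\label{eq:proj}
\|\nu\|\le\|u\|,\qquad (b-\hat b)^\top\nu\le0\quad\text{for all }b\in\mathbb{B}_c .
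\end{equation}
Dimension of a set means Hausdorff dimension. It is not increased by locally Lipschitz maps or by countable unions.

\section{Problem Formulation}\label{sec:prob}
The attitude $R\in\SO$, position $p$ and velocity $v$ of the vehicle obey
\[
\dot R=R[\omega]_\times,\qquad \dot p=v,\qquad \dot v=ge_3+a,
\]
where the angular velocity $\omega$ is continuous and the apparent acceleration $a$ is $C^1$. The measurements are
\[
\omega^y=\omega+b,\qquad a_B=R^\top a,\qquad m_B=R^\top m,\qquad y=C_pp .
\]
Here $b$ is the constant gyro bias, $m$ is the known constant magnetic field and $C_p$ has rank $3$. We normalize $\|m\|=1$, which only rescales the constants $c_0$ and $\rho_1$ below. The assumptions of \cite{BT21} are the following, for all $t\ge0$ and with positive constants.

\begin{assumption}\label{A1}
$\|m\times a(t)\|\ge c_0$.
\end{assumption}
\begin{assumption}\label{A2}
$\|a(t)\|\le c_2$ and $\|\dot a(t)\|\le c_3$.
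\end{assumption}
\begin{assumption}\label{A3}
$\|\omega(t)\|\le c_4$ and $\|b\|\le c_5$.
\end{assumption}

The lower bound on $\|a\|$ also imposed in \cite{BT21} follows from Assumption~\ref{A1}. The observer of \cite{BT21} evolves on $\mathcal X=\SO\times\R^6\times\mathbb{B}_{c_5+\epsilon_b}$ according to
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R[\omega^y-\hat b+k_R\sigma_R]_\times, &
\dot{\hat p}&=\hat v+K_p(y-C_p\hat p)+\sigma_p,\\
\dot{\hat b}&=\mathbf{P}_{c_5}^{\epsilon_b}(\hat b,-k_b\sigma_R), &
\dot{\hat v}&=ge_3+\hat Ra_B+K_v(y-C_p\hat p)+K_pC_p\sigma_p,
\end{aligned}
\end{equation}
with innovation terms
\begin{align*}
\sigma_R&=\rho_1\,m_B\times\hat R^\top m+\rho_2\,a_B\times\hat R^\top\sat_{\hat c_2}\big(K_v(y-C_p\hat p)\big),\\
\sigma_p&=k_R(K_vC_p)^{-1}[\hat R\sigma_R]_\times\hat Ra_B .
\end{align*}
The scalars $k_R,k_b,\rho_2,\epsilon_b$ are positive, $\rho_1\ge0$ and $\hat c_2>\sqrt8c_2$. The translational gains satisfy $K_pC_p=\gamma K_1$ and $K_vC_p=\gamma^2K_2$, where $\gamma>0$ and
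\[
F=\begin{bmatrix}0&K_2\\-I&-K_1\end{bmatrix}
\]
is Hurwitz. This is the gain condition of \cite{BT21}, and it makes $K_2$ invertible. The position loop is \emph{isotropic} if $K_1=dI$ and $K_2=I$. It then has natural frequency $\gamma$ and damping ratio $d/2$. By the \emph{bias-free observer} we mean \eqref{eq:obs} with $b=\hat b\equiv0$, on $\SO\times\R^6$.

We call the observer \emph{almost globally exponentially stable} (AGES) along a trajectory if two properties hold. First, the zero estimation error is locally exponentially stable, uniformly in the initial time. Second, the error tends to zero exponentially from every initial state outside a closed set of measure zero. This \emph{exceptional set} may depend on the trajectory. Our objective is to find out which gains make \eqref{eq:obs} AGES along all admissible trajectories.

\section{Stability Analysis}\label{sec:main}
Define the errors
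\[
E=\hat RR^\top,\qquad \tilde b=b-\hat b,\qquad w_1=\gamma^2K_2(p-\hat p),\qquad w_2=\gamma\big(v-\hat v-\gamma K_1(p-\hat p)\big).
\]
Put $w=(w_1,w_2)$, $\varsigma=R\sigma_R$ and $\varpi=R\tilde b+k_R\varsigma$. Substitution in \eqref{eq:obs} gives
\begin{align}
\dot E&=E[\varpi]_\times,\qquad \dot{\tilde b}=-\mathbf{P}_{c_5}^{\epsilon_b}(\hat b,-k_bR^\top\varsigma),\label{eq:E}\\
\dot w&=\gamma Fw+\big(-k_RE(\varsigma\times a),\ \gamma(I-E)a\big),\label{eq:w}\\
\varsigma&=\rho_1\,m\times E^\top m+\rho_2\,a\times E^\top\sat_{\hat c_2}(w_1).\label{eq:sig}
\end{align}
Since $\varsigma$ is bounded, all solutions exist for $t\ge0$. The first result removes the dependence of the gains on the initial error.

\begin{theorem}\label{T1}
Let $\rho_1>0$. There is $M\ge1$, depending only on the constants in Assumptions~\ref{A1}--\ref{A3} and on the parameters other than $k_R$ and $\gamma$, with the following property. If
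\begin{equation}\label{eq:gains}
M\le k_R\le\gamma/M,
\end{equation}
then the observer \eqref{eq:obs} is AGES along every trajectory satisfying these assumptions. The exceptional set has dimension $11$, and from every other initial state the error is $O(e^{-k_bt/(2k_R)})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

Thus semi-global stability is not the limit for this state space, contrary to what is suggested in \cite{BT21}. The limit is the one in Theorem~\ref{T1}, by the following form of the classical topological obstruction \cite{Bhat}.

\begin{proposition}\label{P1}
Consider any observer whose state is the estimate in $\mathcal X$ and whose solutions are complete and depend continuously on time and the initial state. Suppose that, along some trajectory, its zero error is locally asymptotically stable uniformly in the initial time. Then the initial states from which the error does not tend to zero form a set of dimension at least $11$.
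\end{proposition}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

Theorem~\ref{T1} takes $\gamma$ so large that the position loop follows $a$ with negligible lag. The next result allows a lag that is not small. It also dispenses with Assumption~\ref{A1} and permits $\rho_1=0$.

\begin{theorem}\label{T2}
Let the position loop be isotropic with $d\ge1$, and fix $\kappa,T,\mu>0$. There is $M\ge1$, depending only on $\kappa,T,\mu,c_2,c_4,c_5$ and on the parameters other than $k_R$ and $\gamma$, with the following property. Under \eqref{eq:gains}, the observer is AGES along every trajectory that satisfies Assumption~\ref{A2} with $c_3=\kappa\gamma$, Assumption~\ref{A3}, and
\begin{equation}\label{eq:exc}
\frac\gamma T\int_t^{t+T/\gamma}\Big(d^2\rho_1\|u\times m\|^2+\rho_2\|u\times a\|^2-\frac{\rho_2}{\gamma^2}\|u\times\dot a\|^2\Big)\,d\tau\ge\mu
\end{equation}
for all $t\ge0$ and all unit vectors $u$. For the bias-free observer, $0<k_R\le\gamma/M$ suffices and Assumption~\ref{A3} is not needed.
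\end{theorem}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

Condition \eqref{eq:exc} is a persistence of excitation condition in which the jerk counts against the acceleration. For example, let Assumption~\ref{A2} hold, and let the mean of $\|u\times a\|^2$ over every window of some fixed length be at least $\mu_0>0$ for all unit $u$. If $\gamma^2>c_3^2/\mu_0$ and $k_R$ is small, the bias-free observer of Theorem~\ref{T2} is AGES with no magnetometer. This is the sensor set of \cite{vanGoor}. The auxiliary states used there are replaced here by a condition on the gains.

The proofs of Theorems~\ref{T1} and~\ref{T2} rest on one observation. Up to a small remainder, the quaternion of $E$ is the normalization of a solution of a linear equation, even when the lag is large. That equation has a repelling hyperplane, and a cone argument confines the non-convergent solutions of the full system to a Lipschitz hypersurface near it.

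\section{Circular Trajectories and the Critical Bandwidth}\label{sec:circ}
Let $O(t)=\exp(\Omega t[m]_\times)$ with $\Omega>0$, and consider
\begin{equation}\label{eq:circle}
a(t)=O(t)a_0,\qquad a_0=\alpha e_r+\beta m,\qquad b=0,
\end{equation}
where $e_r\perp m$ is a unit vector and $\alpha>0$. For a vertical field and $\beta m=-ge_3$, this is the acceleration in a steady level turn. For $\beta=0$, it is the acceleration of a circular motion superposed on free fall.

\begin{theorem}\label{T3}
Let the position loop be isotropic with $d>0$, let \eqref{eq:circle} hold, and put $r=\Omega/\gamma$.
\begin{enumerate}
\item[(a)] Let $R$ be constant, $\beta=0$ and $r>1$. For all values of the other parameters, the zero error is unstable and is approached only from a set of initial states of measure zero. The same holds for the bias-free observer.
\item[(b)] Let $R(t)=O(t)R(0)$ and $\rho_1>0$. The same conclusion holds for \eqref{eq:obs}, for all $k_R,k_b>0$, if
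\begin{equation}\label{eq:turn}
r^2>1+\frac{\rho_2\beta^2}{\rho_1+\rho_2\alpha^2}.
\end{equation}
\item[(c)] In case (a), let $d\ge1$ and $\alpha\le c_2$. There is $M$, depending only on $r$, $\alpha$, $c_2$, $c_5$ and the parameters other than $k_R$ and $\gamma$, such that under \eqref{eq:gains} almost every solution of \eqref{eq:obs} satisfies
\[
\sigma_R\to0,\qquad \hat b\to b,\qquad \hat RR^\top\to\exp(\theta_*[m]_\times),\qquad \theta_*=-2\arctan\frac{r^2-1}{d\,r}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:circ}.\end{proof}

In case (c) the attitude innovation vanishes and the bias is recovered, yet the heading is wrong. The heading error $\theta_*$ tends to $-180^\circ$ as $r\to\infty$.

We now combine the two sides. Fix $c_0\le c_2$, $c_4$, $c_5$ and an isotropic loop with $d\ge1$. Call $\gamma$ \emph{sufficient} if the remaining parameters can be chosen so that the observer is AGES along every trajectory satisfying Assumptions~\ref{A1}--\ref{A3}. The \emph{critical bandwidth} $\gamma_c$ is the infimum of the sufficient values. Note that $c_3/c_0$ is the largest rate at which these assumptions allow $a$ to turn about $m$.

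\begin{theorem}\label{T4}
No $\gamma<c_3/c_0$ is sufficient. For each $r\in(0,1)$ there is $\gamma_0$, independent of $c_3$, such that every $\gamma\ge\max\{\gamma_0,c_3/(rc_0)\}$ is sufficient. Hence
\[
\lim_{c_3\to\infty}\frac{\gamma_c}{c_3/c_0}=1 .
\]
For the bias-free observer every $\gamma>c_3/c_0$ is sufficient, so that $\gamma_c=c_3/c_0$ for every $c_3$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:crit}.\end{proof}

The proof gives an explicit rule for the weights. It is enough to have
\begin{equation}\label{eq:weights}
r^2\Big(1+\frac{\rho_2c_2^2}{d^2\rho_1}\Big)<1 .
\end{equation}
All four theorems remain true if $\sigma_p$ is set to zero. This only deletes the term $-k_RE(\varsigma\times a)$ from \eqref{eq:w}, and the proofs either bound that term or eliminate it. So the coupling $\sigma_p$ is not needed for these stability results, and it does not move the threshold.

As an illustration, take the poles used in the simulation of \cite{BT21}, realized isotropically. They give $\gamma^2=48$ and $d\approx2.02$, and the weights are $\rho_1\approx0.25$ and $\rho_2=1$ in our normalization. On a level circle of radius $1$~m with a vertical field, \eqref{eq:turn} holds for $\Omega$ above about $7.06$~rad/s. The trajectory simulated in \cite{BT21} reaches this rate after about $56$~s. The comparison is only indicative, because that motion is not a steady coordinated turn and its field is about $12^\circ$ from the vertical.

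\section{Conclusion}\label{sec:concl}
Under its original assumptions, the observer of \cite{BT21} is almost globally exponentially stable with fixed high gains, and its exceptional set has the least possible dimension. What the gains must match is the motion of the vehicle. An isotropic position loop has to be at least as fast as the apparent acceleration can turn. For damping ratios of at least $1/2$, any faster loop suffices without gyro bias, and the same is true asymptotically with it. We have not optimized $M$ or $\gamma_0$, and we have not determined the critical bandwidth for lighter damping or for anisotropic loops.

\appendices
\section{A Convergence Lemma}\label{app:core}
We write $k=k_R$. We subtract from $w$ its response to a frozen attitude error, using functions $f_1,f_2,j$ of one of two kinds:
\begin{enumerate}
\item[(I)] $f_1=a$, $f_2=0$ and $j=\dot a$;
\item[(II)] the loop is isotropic, $\dot f_1=\gamma f_2$, $\dot f_2=\gamma(a-f_1-df_2)$ and $j=0$.
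\end{enumerate}
Set $\zeta_i=w_i-(I-E)f_i$. In both cases, \eqref{eq:E} and \eqref{eq:w} give
\begin{equation}\label{eq:zeta}
\dot\zeta=\gamma F\zeta+D,\qquad D=\big(E(\varpi\times f_1-k\varsigma\times a)-(I-E)j,\ \ E(\varpi\times f_2)\big).
\end{equation}
In case (I), $\zeta$ is the error variable of \cite{BT21} up to a linear change of coordinates. In case (II) it resembles the error of \cite{vanGoor}, but the filter $(f_1,f_2)$ appears only in the analysis.

Let $E_*$ be a constant rotation with $E_*m=m$, taken equal to $I$ in case (I). Define
\[
f=E_*^\top f_1,\qquad N=\rho_1(I-mm^\top)+\rho_2\big((a^\top f)I-fa^\top\big),
\]
and note that
\begin{equation}\label{eq:uNu}
u^\top Nu=\rho_1\|u\times m\|^2+\rho_2(u\times a)^\top(u\times f).
\end{equation}

\begin{lemma}\label{L1}
Let $\|a\|\le c_2$ and let Assumption~\ref{A3} hold. Suppose that there are $\lambda,C_0>0$ and a $C^1$ symmetric matrix function $G$ such that, for all $t\ge0$ and $u\in\R^3$,
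\begin{gather}
a\times f=a\times f_1,\qquad \|f_1\|\le\sqrt2c_2,\qquad \|f_2\|,\ \|j\|,\ \|G\|,\ \|\dot G\|/\gamma\le C_0,\label{eq:H1}\\
u^\top(N-\dot G/\gamma)u\ge2\lambda\|u\|^2.\label{eq:H2}
\end{gather}
There is $M$, depending only on $\lambda,C_0,c_2,c_4,c_5$ and on the parameters other than $k$ and $\gamma$, such that the following holds under \eqref{eq:gains}. The equilibrium $(E,\zeta,\tilde b)=(E_*,0,0)$ is uniformly locally exponentially stable. It attracts, at rate $k_b/(2k)$, all initial states outside a closed set of dimension at most $11$.

For the bias-free observer in case (II), Assumption~\ref{A3} is not needed and $0<k\le\gamma/M$ suffices. The convergence is then exponential outside a closed set of dimension at most $8$.
\end{lemma}

\begin{proof}
Put $\delta=1/M$, so that $1\le\delta k$ and $k\le\delta\gamma$. We take $\delta$ as small as needed. The letters $C,c$ denote positive constants that depend only on the data allowed for $M$. Note that $\|\tilde b\|\le 2c_5+\epsilon_b$.

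\emph{Step 1: an absorbing set.}
Let $P>0$ solve $F^\top P+PF=-I$, and put $V=\zeta^\top P\zeta$. Since $\|D\|\le Ck$, we have $\dot V\le-\gamma\|\zeta\|^2+Ck\|\zeta\|$. Hence, for a suitable constant $C_1$, the set $\mathcal K=\{V\le C_1\delta^2\}$ is forward invariant and every solution enters it in finite time. Steps 2--4 take place in $\mathcal K$. There $\|w_1\|\le\sqrt8c_2+C\delta<\hat c_2$, so the saturation is inactive.

Let $q=(\eta,\varepsilon)$ be a continuous quaternion lift of $E_1=E_*^\top E$. By \eqref{eq:sig} and \eqref{eq:H1},
\begin{equation}\label{eq:sig2}
\varsigma=\rho_1\,m\times(E_1^\top-I)m+\rho_2\,a\times(E_1^\top-I)f+\rho_2\,a\times E^\top\zeta_1 .
\end{equation}
In particular,
\begin{equation}\label{eq:Dbound}
\|\varsigma\|\le C(\|\varepsilon\|+\|\zeta\|),\qquad \|D\|\le C(k\|\varepsilon\|+k\|\zeta\|+\|\tilde b\|).
\end{equation}
As functions of $(q,\zeta,\tilde b)$, the vector $D$ has Lipschitz constant at most $Ck$ and $\dot{\tilde b}$ has Lipschitz constant at most $C$.

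\emph{Step 2: a linear equation for the attitude.}
The error of the ideal complementary filter is linear in Rodrigues coordinates; see \cite{BT18}. We need a version with two different vectors $x$ and $y$. For pure quaternions, $x\times y=-y\circ x-x^\top y$ and $q\circ(E_1^\top y)=y\circ q$. Hence, up to a real multiple of $q$,
\[
\tfrac12\,q\circ\big(x\times(E_1^\top-I)y\big)\equiv\tfrac12(q\circ y-y\circ q)\circ x=(\varepsilon\times y)\circ x=\big((x\times y)^\top\varepsilon,\ (yx^\top-(x^\top y)I)\varepsilon\big).
\]
The multiple is determined by orthogonality of the left side to $q$. Applying this to $\dot q=\frac12q\circ\varpi$ and \eqref{eq:sig2}, we obtain
\begin{equation}\label{eq:q}
\dot q=k\big(Lq-(q^\top Lq)q\big)+\tfrac12\,q\circ\big(R\tilde b+k\rho_2\,a\times E^\top\zeta_1\big),\qquad
L=\begin{bmatrix}0&\ell^\top\\0&-N\end{bmatrix},
\end{equation}
where $\ell=\rho_2\,a\times f$.

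Next we simplify $L$. As in averaging theory, put
\[
S_v=I+(k/\gamma)G,\qquad \bar N=(S_vN-\dot G/\gamma)S_v^{-1}.
\]
Then $\bar N=N-\dot G/\gamma+O(\delta)$, so $\|\bar N\|\le C$ and $u^\top\bar Nu\ge\lambda\|u\|^2$. The matrix $S_v$ maps solutions of $\dot u=-kNu$ to solutions of $\dot u=-k\bar Nu$. The transition matrix of the former equation therefore satisfies $\|\Phi(\tau,t)\|\le Ce^{-k\lambda(\tau-t)}$ for $\tau\ge t$. It follows that
\[
\psi(t)^\top=k\int_t^\infty\ell(\tau)^\top\Phi(\tau,t)\,d\tau
\]
is bounded by $C$ and solves $\dot\psi^\top=k(\psi^\top N-\ell^\top)$. Set
\[
S=\begin{bmatrix}1&\psi^\top\\0&S_v\end{bmatrix},\qquad \Lambda=\begin{bmatrix}0&0\\0&-\bar N\end{bmatrix}.
\]
Then $\|S\|,\|S^{-1}\|\le C$ and $\dot S+kSL=k\Lambda S$. The unit vector $z=(z_0,z_v)=Sq/\|Sq\|$ consequently satisfies
\begin{equation}\label{eq:z}
\dot z=k\big(\Lambda z-(z^\top\Lambda z)z\big)+\Theta(t,z)\begin{bmatrix}\tilde b\\k\zeta_1\end{bmatrix}.
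\end{equation}
The matrix $\Theta$ comes from the last term of \eqref{eq:q}. It is bounded and Lipschitz in $z$, with constants at most $C$. Also, $c\|\varepsilon\|\le\|z_v\|\le C\|\varepsilon\|$.

\emph{Step 3: solutions that stay near $z_0=0$.}
We use a cone condition, as in invariant manifold theory \cite{HPS}. Where $|z_0|\le\|z_v\|$, take the coordinates $\xi=z_0/\|z_v\|\in[-1,1]$ and $n=z_v/\|z_v\|\in\mathbb{S}^2$. With $\varrho=n^\top\bar Nn\ge\lambda$, equation \eqref{eq:z} becomes
\begin{equation}\label{eq:xin}
\dot\xi=k\varrho\,\xi+\pi_\xi,\qquad \dot n=k(\varrho\,n-\bar Nn)+\pi_n .
\end{equation}
The remainder $\pi=(\pi_\xi,\pi_n)$ is again a bounded Lipschitz matrix function of $(\xi,n)$ applied to $(\tilde b,k\zeta_1)$. In particular $\|\pi\|\le Ck\delta$.

Let $s\in(0,1]$; the constants in this step do not depend on $s$. Call a lifted solution \emph{trapped from $t_0$} if it lies in $\mathcal K$ and satisfies $|z_0|\le s\|z_v\|$ for all $t\ge t_0$. Take two such solutions, and denote their differences by $\Delta$. Let $\bar\varrho$ and $\bar\xi$ be the means of their values of $\varrho$ and $\xi$. Define
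\[
H=|\Delta\xi|,\qquad Z^2=\|\Delta n\|^2+\|\Delta\tilde b\|^2+\delta^{-1/2}\Delta\zeta^\top P\Delta\zeta .
\]
Since $\|\Delta\zeta\|\le C\delta^{1/4}Z$ and $\|\Delta\tilde b\|\le k\delta Z$, we have $\|\Delta\pi\|\le Ck\delta^{1/4}(H+Z)$. Moreover, $\Delta(\varrho\xi)=\bar\varrho\,\Delta\xi+\bar\xi\,\Delta\varrho$ with $|\bar\xi|\le s$ and $|\Delta\varrho|\le CZ$. Thus
\begin{equation}\label{eq:Hdot}
\tfrac12\tfrac{d}{dt}H^2\ge k\bar\varrho H^2-Ck(s+\delta^{1/4})(H^2+Z^2).
\end{equation}
For unit vectors $n_1,n_2$ we have $\Delta n^\top n_1=-\Delta n^\top n_2=\frac12\|\Delta n\|^2$. Hence
\[
\Delta n^\top\Delta(\varrho n-\bar Nn)=\bar\varrho\|\Delta n\|^2-\Delta n^\top\bar N\Delta n\le(\bar\varrho-\lambda)Z^2 .
\]
The Lipschitz bounds of Step 1 give
\begin{align*}
\tfrac{d}{dt}\|\Delta\tilde b\|^2&\le Ck\delta(H^2+Z^2),\\
\tfrac{d}{dt}\big(\Delta\zeta^\top P\Delta\zeta\big)&\le-\gamma\|\Delta\zeta\|^2+Ck\|\Delta\zeta\|(H+Z)\le Ck\delta(H^2+Z^2).
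\end{align*}
Adding these contributions yields
\begin{equation}\label{eq:Zdot}
\tfrac12\tfrac{d}{dt}Z^2\le k(\bar\varrho-\lambda)Z^2+Ck\delta^{1/4}(H^2+Z^2).
\end{equation}
Now fix $s$, and take $\delta$ small, so that the last terms of \eqref{eq:Hdot} and \eqref{eq:Zdot} total at most $\frac12k\lambda(H^2+Z^2)$ in absolute value. Then
\[
\tfrac{d}{dt}(H^2-Z^2)\ge k(2\bar\varrho-\lambda)(H^2-Z^2),\qquad 2\bar\varrho-\lambda\ge\lambda .
\]
If $H>Z$ at time $t_0$, then $H$ grows without bound, which contradicts $H\le2s$. So $H\le Z$ at $t_0$. The states trapped from $t_0$ therefore form the graph of a Lipschitz function $\xi$ of $(n,\tilde b,\zeta)$ over a subset of $\mathbb{S}^2\times\R^9$. This graph has dimension at most $11$.

\emph{Step 4: all other solutions converge.}
Constants may now depend on the fixed number $s$. At $|\xi|=s$, \eqref{eq:xin} gives $\frac{d}{dt}|\xi|\ge k(\lambda s-C\delta)>0$. Hence the part of $\mathcal K$ where $|z_0|\ge s\|z_v\|$ is forward invariant. There $z_0^2\ge s^2/2$, and \eqref{eq:z} gives
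\[
\tfrac{d}{dt}\|z_v\|^2\le-2kz_0^2\,z_v^\top\bar Nz_v+C\|z_v\|(\|\tilde b\|+k\|\zeta\|).
\]
Put $U=\|z_v\|^2+V$. Using \eqref{eq:zeta}, \eqref{eq:Dbound}, $\gamma\ge k/\delta$ and Young's inequality, we get
\begin{equation}\label{eq:U}
\begin{aligned}
\dot U&\le-k\lambda s^2\|z_v\|^2-\gamma\|\zeta\|^2+Ck\|\zeta\|(\|z_v\|+\|\zeta\|)+C\sqrt U\|\tilde b\|\\
&\le-ckU+C\|\tilde b\|^2/k .
\end{aligned}
\end{equation}
Since $\tilde b$ is bounded, the solution enters a forward invariant set $U\le C/k^2$. In that set $\|\varpi\|\le C$, by \eqref{eq:Dbound}.

Let $\varphi=2\eta\varepsilon$. Then $\dot\varphi=\eta^2\varpi+\eta\,\varepsilon\times\varpi-(\varepsilon^\top\varpi)\varepsilon$, so both $\|\varphi\|$ and $\|\dot\varphi-\varpi\|$ are at most $C\sqrt U$. By \eqref{eq:proj}, $\dot{\tilde b}=k_bR^\top\varsigma+\nu$ with $\tilde b^\top\nu\le0$ and $\|\nu\|\le C\sqrt U$. The variable $\chi=\tilde b-(k_b/k)R^\top\varphi$ satisfies
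\[
\dot\chi=\nu-\frac{k_b}{k}\Big(\tilde b+\dot R^\top\varphi+R^\top(\dot\varphi-\varpi)\Big).
\]
Here $\|\tilde b-\chi\|\le C\sqrt U/k$, $\chi^\top\nu\le CU/k$ and $\|\dot R\|\le c_4$. Therefore
\[
k\tfrac{d}{dt}\|\chi\|^2\le-2k_b\|\chi\|^2+C\|\chi\|\sqrt U+CU\le-\tfrac32k_b\|\chi\|^2+CU .
\]
Together with \eqref{eq:U}, this shows that $W=k\|\chi\|^2+U$ satisfies
\[
\dot W\le-\big(\tfrac32k_b-C/k\big)\|\chi\|^2-(ck-C)U\le-\frac{k_b}{k}W
\]
for small $\delta$. The function $W$ is bounded above and below by constant multiples of $\|\varepsilon\|^2+\|\zeta\|^2+\|\tilde b\|^2$, with constants that may depend on $k$ but not on $t$. A small sublevel set of $W$ lies in all the regions used above. This proves uniform local exponential stability and the stated rate.

\emph{Step 5: the exceptional set.}
By Steps 1 and 4, a solution that does not converge is trapped from some integer time. The flow map from time $0$ to that time is injective and has a locally Lipschitz inverse, because the vector field is locally Lipschitz. By Step 3, the exceptional set thus lies in a countable union of sets of dimension at most $11$. Its complement is open by local stability and continuous dependence on initial states.

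For the bias-free observer in case (II), $\tilde b$ and $j$ vanish. The inequality $1\le\delta k$ and Assumption~\ref{A3} were used only to handle these two quantities. The graph in Step 3 now has dimension at most $8$, and \eqref{eq:U} already gives exponential convergence.
\end{proof}

\section{Proofs of the Results of Section~\ref{sec:main}}\label{app:stab}
When $E_*=I$, the errors $(E-I,\zeta,\tilde b)$ are equivalent in norm to the original estimation errors, uniformly in time. Lemma~\ref{L1} then gives the AGES property.

\begin{proof}[Proof of Proposition~\ref{P1}]
Consider the Lipschitz map $(\hat R,\hat p,\hat v,\hat b)\mapsto(\hat Re_3,\hat p,\hat v,\hat b)$ from $\mathcal X$ onto the $11$-dimensional set $\mathbb{S}^2\times\R^6\times\mathbb{B}_{c_5+\epsilon_b}$. Each fibre is a loop whose attitude component $\theta\mapsto\hat R\exp(\theta[e_3]_\times)$, $0\le\theta\le2\pi$, is not contractible in $\SO$.

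Suppose that the error tends to zero from every point of some fibre. By uniform local stability, continuous dependence and compactness, there is a time at which all these solutions have attitude error below $90^\circ$. The flow then deforms the loop into a contractible ball of $\SO$, which is impossible. So the non-convergent set meets every fibre, and its dimension is at least $11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
For a unit vector $u$, splitting $a$ along and across $u$ gives
\[
c_0\le\|m\times a\|\le c_2\|u\times m\|+\|u\times a\| .
\]
By the Cauchy--Schwarz inequality, for all $A,B>0$,
\begin{equation}\label{eq:CS}
A\|u\times m\|^2+B\|u\times a\|^2\ge\frac{Bc_0^2}{1+Bc_2^2/A}.
\end{equation}
Apply Lemma~\ref{L1} in case (I) with $G=0$. Condition \eqref{eq:H1} follows from Assumption~\ref{A2}, and \eqref{eq:H2} follows from \eqref{eq:uNu} and \eqref{eq:CS}. Proposition~\ref{P1} shows that the dimension of the exceptional set is exactly $11$.
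\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We apply Lemma~\ref{L1} in case (II), with $E_*=I$ and $f_1(0)=f_2(0)=0$. Let a prime denote $\gamma^{-1}d/dt$. Then $f=f_1$ solves $f''+df'+f=a$, and $\|a'\|\le\kappa$.

The impulse response of this filter has integral $1$. It is nonnegative if $d\ge2$. If $1\le d<2$, its successive lobes have alternating signs, and their areas decrease in the ratio $\vartheta=\exp(-\pi d/\sqrt{4-d^2})\le e^{-\pi/\sqrt3}$. Its $L^1$ norm is then $(1+\vartheta)/(1-\vartheta)<1.39<\sqrt2$. In both cases $\|f_1\|\le\sqrt2c_2$. Also, $\|f_2\|$ is bounded in terms of $d$ and $c_2$.

The real part of the frequency response is positive exactly below the natural frequency. We need a time-domain form of this fact, of the type studied in \cite{IHF}. Fix $u\in\R^3$ and put
\[
X=u\times f,\qquad Y=X''+X=u\times(a-df_2).
\]
Then $u\times a=Y+dX'$ and $u\times a'=Y'+d(Y-X)$. Expanding the squares gives the identity
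\begin{equation}\label{eq:id}
d^2(u\times a)^\top X-\|u\times a\|^2+\|u\times a'\|^2=\|Y'\|^2+(d^2-1)\|Y\|^2+(u^\top Qu)',
\end{equation}
where the symmetric matrix $Q(t)$ is defined by
\[
u^\top Qu=\tfrac12d^3\|X\|^2-d^2X^\top X'-2dX^\top Y+d\|Y\|^2 .
\]
The entries of $Q$ are quadratic in $(a,f_1,f_2)$, so $Q$ and $Q'$ are bounded in terms of $d$, $c_2$ and $\kappa$.

Write the integrand of \eqref{eq:exc} as $u^\top\Gamma u$ with $\Gamma$ symmetric. Since $d\ge1$, \eqref{eq:uNu} and \eqref{eq:id} imply
\[
d^2u^\top Nu\ge u^\top(\Gamma+\rho_2Q')u .
\]
Let $\bar\Gamma(t)$ be the mean of $\Gamma$ over $[t,t+T/\gamma]$, and define
\begin{equation}\label{eq:avg}
Q_1(t)=-\gamma\int_t^{t+T/\gamma}\Big(1-\frac{\gamma(\tau-t)}{T}\Big)\Gamma(\tau)\,d\tau .
\end{equation}
Then $Q_1'=\Gamma-\bar\Gamma$ and $\|Q_1\|\le T\sup\|\Gamma\|$. With $G=(\rho_2Q+Q_1)/d^2$, condition \eqref{eq:exc} gives
\[
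u^\top(N-G')u\ge u^\top\bar\Gamma u/d^2\ge(\mu/d^2)\|u\|^2 .
\]
Thus \eqref{eq:H1} and \eqref{eq:H2} hold with constants independent of $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{app:circ}
Identify $m^\perp$ with $\mathbb C$, so that $[m]_\times$ is multiplication by $i$. Put
\[
h=h_1+ih_2=\frac1{1-r^2+idr},\qquad\text{so that}\qquad h_1=(1-r^2)|h|^2 .
\]

\emph{Parts (a) and (b).}
The saturation and the projection commute with rotations. Hence \eqref{eq:E}--\eqref{eq:sig} are autonomous in the variables $O^\top EO$, $O^\top w$ and $B=O^\top R\tilde b$, and they are smooth near the zero error. Let $J=\Omega[m]_\times$ and $O^\top EO\approx I+[\phi]_\times$, and keep the names $w$ and $\varsigma$ for the rotated vectors. In case (b) the linearization is
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot\phi&=-J\phi+B+k\varsigma,\qquad \dot B=k_b\varsigma,\\
\dot w&=(\gamma F-J)w+(k\,a_0\times\varsigma,\ \gamma\,a_0\times\phi),\\
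\varsigma&=-\rho_1(I-mm^\top)\phi+\rho_2\,a_0\times w_1,
\end{aligned}
\end{equation}
where $J$ acts on each of $w_1$ and $w_2$. Let $\mathcal A$ be the matrix of this system.

We compute the sign of $\det(-\mathcal A)$. Row operations using the equation for $B$ remove both terms containing $k$. The block $\gamma F-J$ is Hurwitz, because $F$ commutes with the skew matrix $J$, so $\det(J-\gamma F)>0$. Taking the Schur complement of this block amounts to substituting $w_1=\mathcal H(a_0\times\phi)$, where
\[
\mathcal H=(I+dJ/\gamma+J^2/\gamma^2)^{-1}
\]
fixes $m$ and acts as $h$ on $m^\perp$. Consequently,
\[
\det(-\mathcal A)=\det(J-\gamma F)\det\begin{bmatrix}J&-I\\k_bN_0&0\end{bmatrix}=k_b^3\det(J-\gamma F)\det N_0,
\]
with $N_0=\rho_1(I-mm^\top)-\rho_2[a_0]_\times\mathcal H[a_0]_\times$. In the basis $(e_r,\,m\times e_r,\,m)$,
\[
N_0=\begin{bmatrix}\rho_1&0&0\\0&\rho_1&0\\0&0&0\end{bmatrix}+\rho_2\begin{bmatrix}h_1\beta^2&-h_2\beta^2&-h_1\alpha\beta\\h_2\beta^2&h_1\beta^2+\alpha^2&-h_2\alpha\beta\\-h_1\alpha\beta&h_2\alpha\beta&h_1\alpha^2\end{bmatrix}.
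\]
Adding $\beta/\alpha$ times the last row to the first, we find
\[
\det N_0=\rho_1\rho_2\alpha^2|h|^2\big[(\rho_1+\rho_2\alpha^2)(1-r^2)+\rho_2\beta^2\big].
\]
This is negative under \eqref{eq:turn}. So $\det(-\mathcal A)<0$, and $\mathcal A$ has a positive real eigenvalue.

In case (a), the equation for $B$ has the extra term $-JB$. Since $\beta=0$, the subspace on which $\phi$ and $B$ are parallel to $m$ and $w_1,w_2\perp m$ is invariant, and $JB=0$ on it. On this subspace the same computation applies, with $N_0$ replaced by the scalar $\rho_2\alpha^2h_1<0$. For the bias-free observer, the equation $\dot\phi=k\varsigma$ on this subspace takes the place of the equation for $B$, and the sign is the same. So there is again a positive eigenvalue.

In each case the zero error is unstable. We now use the centre-stable manifold theorem \cite[Theorem III.7]{Shub}, applied to the time-one map. If the linearization at an equilibrium of a smooth vector field has an eigenvalue with positive real part, then the points whose forward orbits remain in some small neighbourhood lie on a $C^1$ submanifold of positive codimension. Every convergent solution lies on this submanifold at some integer time. As in Step 5 of Lemma~\ref{L1}, the corresponding initial states form a null set.

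\emph{Part (c).}
Apply Lemma~\ref{L1} in case (II) with the periodic solution $f_1=ha$, $f_2=irha$, and with $E_*=\exp(\theta_*[m]_\times)$. The formula for $\theta_*$ says that $e^{i\theta_*}=-h/\bar h$, so $f=-\bar ha$. The numbers $h$ and $-\bar h$ have the same imaginary part, and therefore $a\times f=a\times f_1$. Also $|h|\le1/(dr)<1$, so $\|f_1\|\le c_2$.

Since $r>1$, the constant $a^\top f=-h_1\alpha^2$ is positive. The mean of $(u^\top a)(u^\top f)$ over one period is $\frac12(a^\top f)\|u\times m\|^2$. Hence the mean of $u^\top Nu$ is at least $\frac12\rho_2|h_1|\alpha^2\|u\|^2$. Define $G$ by \eqref{eq:avg} with $\Gamma=\frac12(N+N^\top)$ and $T=2\pi/r$. Then \eqref{eq:H1} and \eqref{eq:H2} hold with constants independent of $\gamma$. By Lemma~\ref{L1}, $(E,\zeta,\tilde b)\to(E_*,0,0)$ from almost every initial state, and \eqref{eq:Dbound} gives $\sigma_R\to0$.\hfill$\square$

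\section{Proof of Theorem~\ref{T4}}\label{app:crit}
The trajectory \eqref{eq:circle} with $\alpha=c_0$, $\beta=0$, $\Omega=c_3/c_0$ and constant $R$ satisfies Assumptions~\ref{A1}--\ref{A3}. By Theorem~\ref{T3}(a), no $\gamma<c_3/c_0$ is sufficient, with or without bias.

Conversely, let $r\in(0,1)$. Choose $\rho_1,\rho_2>0$ satisfying \eqref{eq:weights}, and fix $k_b$, $\epsilon_b$ and $\hat c_2$. If $\gamma\ge c_3/(rc_0)$, then every admissible trajectory has $\|\dot a\|\le rc_0\gamma$. By \eqref{eq:CS}, the integrand of \eqref{eq:exc} is at least
\[
\mu=\rho_2c_0^2\left[\Big(1+\frac{\rho_2c_2^2}{d^2\rho_1}\Big)^{-1}-r^2\right]>0 .
\]
Theorem~\ref{T2} applies with this $\mu$, $\kappa=c_0$ and $T=1$. The resulting $M$ is independent of $c_3$ and $\gamma$. Taking $k_R=M$ shows that $\gamma$ is sufficient as soon as it is also at least $\gamma_0=M^2$. For the bias-free observer, take $k_R=\gamma/M$; no further lower bound on $\gamma$ is needed. Letting $r\to1$ gives the remaining claims.\hfill$\square$

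\end{document}
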